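Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Nonsmooth Objectives That Detect the Strong Conical Hull Intersection Property

**Abstract.** Let $f$ be a lower semicontinuous convex function on a real Hilbert space of dimension at least two, with a domain that has nonempty interior and a conjugate that is finite everywhere. Consider finitely many closed convex sets whose intersection meets that interior. We ask whether solvability of the Deutsch–Li–Swetits dual problem for all linear perturbations of $f$ forces the strong conical hull intersection property, as it does for finite differentiable $f$. It does so at a point $x$, for all such families containing $x$, if and only if $x$ is interior to the domain and $\partial f(x)$ is finite dimensional. Otherwise, there is a counterexample with two sets, one of them a hyperplane. The construction uses an argument related to James' compactness theorem.

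**Key Words.** Convex optimization, Fenchel duality, strong CHIP, subdifferentials, cancellation law.

## 1. Introduction

Bauschke (Ref. 1) confirmed a conjecture of Deutsch, Li, and Swetits (Ref. 2) by removing differentiability from their criterion for dual attainment. We need the following part of his theorem, written for a linearly perturbed objective.¹

**Theorem 1.1.** See Ref. 1, Theorem 2.1. Let $C_1,\dots,C_m$ be closed convex sets in a real Hilbert space $X$, and put

$$C:=\bigcap_{i=1}^m C_i,\qquad K(x):=\sum_{i=1}^m N_{C_i}(x)\quad (x\in C).$$

Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $C\cap\operatorname{int}(\operatorname{dom}f)\ne\varnothing$. For $z\in\operatorname{int}(\operatorname{dom}f^*)$, consider

$$(\mathrm{OP1})_z\qquad \inf_{x\in C}\,[f(x)-\langle z,x\rangle],$$

$$(\mathrm{OP3})_z\qquad \sup_{(y_1,\dots,y_m)\in X^m}\Big[\inf_{x\in X}\Big(\Big\langle x,\sum_{i=1}^m y_i-z\Big\rangle+f(x)\Big)-\sum_{i=1}^m\iota_{C_i}^*(y_i)\Big].$$

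The two values agree, and $(\mathrm{OP1})_z$ has a solution. If $\bar x$ is any such solution, then $(\mathrm{OP3})_z$ has a solution if and only if $z\in\partial f(\bar x)+K(\bar x)$.

¹ We write $\iota_S$ for the indicator function, $N_S$ for the normal cone, and $S^\ominus:=\{y:\langle y,x\rangle\le0\ \text{for all }x\in S\}$ for the polar cone of $S$. Also, $f^*$ is the Fenchel conjugate and $t^+:=\max\{t,0\}$. The dimension of a convex set is that of its affine hull. The labels of the two problems are those of Ref. 1.

One always has $K(x)\subset N_C(x)$. If equality holds, the family has the *strong conical hull intersection property* (strong CHIP) at $x$. It has the strong CHIP if this is so at every $x\in C$. The main result of Ref. 2 characterizes the strong CHIP by strong duality for (OP3).

For that characterization, one differentiable objective is enough. Suppose that $\operatorname{dom}f^*=X$, and call a family *$f$-regular* if $C$ meets $\operatorname{int}(\operatorname{dom}f)$ and $(\mathrm{OP3})_z$ has a solution for every $z\in X$. Let $f$ be finite and Gâteaux differentiable, and let the family be $f$-regular. Given $x\in C$ and $v\in N_C(x)$, Theorem 1.1 with $z=\nabla f(x)+v$ yields $v\in K(x)$. So $f$-regularity implies the strong CHIP.

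Can differentiability be removed from this implication as well? Not always. Take closed subspaces $C_1,C_2$ with $C_1\cap C_2=\{0\}$ such that $C_1^\perp+C_2^\perp$ is not closed, and let $f=\|\cdot\|+\frac12\|\cdot\|^2$. The strong CHIP fails. However, $\partial f(0)$ is the unit ball and $K(0)$ is dense, so $\partial f(0)+K(0)=X$ and the pair is $f$-regular. A norm term is used in a similar way in approximate controllability (Ref. 3) and in recent versions of the Farkas lemma without closedness (Ref. 4). This leads to our question:

*For which objectives $f$ does $f$-regularity imply the strong CHIP?*

To our knowledge, this has not been asked before. The known characterizations of sum rules and of duality that is stable under linear perturbations (Refs. 5–7) impose conditions on the objective and the constraints jointly, or let the objective range over a whole class. They do not say what one fixed nonsmooth objective reveals about the constraints.

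The question amounts to cancelling $\partial f(x)$ from a Minkowski sum. Rådström's law (Ref. 8; see Ref. 9 for recent extensions) cancels bounded summands against closed convex sets, but here the closedness of $K(x)$ is itself in doubt. Cancelling a finite-dimensional compact summand is elementary, and we claim no novelty for that step; compare the existence of efficient points in Ref. 10 and the algebraic cancellation law in Ref. 11. The main work is the converse: *every* infinite-dimensional subdifferential, even a norm compact one, can conceal a failure of the strong CHIP.

## 2. New Results

The following theorem answers the question point by point.

**Theorem 2.1.** Let $X$ be a real Hilbert space with $\dim X\ge2$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with

$$\operatorname{int}(\operatorname{dom}f)\neq\varnothing\quad\text{and}\quad\operatorname{dom}f^*=X.$$

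For $x_0\in X$, the following are equivalent:

(i) Every $f$-regular family with $x_0\in C$ has the strong CHIP at $x_0$.

(ii) $x_0\in\operatorname{int}(\operatorname{dom}f)$ and $\partial f(x_0)$ is finite dimensional.

Moreover, if (ii) fails, then there is an $f$-regular pair $\{C_1,C_2\}$, with $x_0\in C$ and $C_2$ a closed hyperplane, for which $x_0$ is the only point at which the strong CHIP fails. If in addition $x_0\in\operatorname{int}(\operatorname{dom}f)$, then $C_1-x_0$ can be taken to be a cone.

We use a geometric lemma, which is proved after the theorem. It provides a cone with respect to which a prescribed convex set has no maximal point. In the work of Sterna-Karwat on maximal points (Ref. 12), it is instead the cone that is prescribed.

**Lemma 2.1.** Let $H$ be a separable infinite-dimensional real Hilbert space. Let $B\subset H$ be weakly compact and convex, with $0\in B$ and $B^\perp=\{0\}$. Then there is a sequence $(\varphi_n)_{n\ge1}$ in $H$ such that

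$$D:=\{d\in H:\liminf_n\langle\varphi_n,d\rangle>0\}$$

has the following properties:

(a) For every $b\in B$, there is $b'\in B$ with $b'-b\in D$.

(b) $D^\ominus=\{0\}$.

**Proof of Theorem 2.1.** The argument has four parts.

**Part 1. Reformulation of $f$-Regularity.** Suppose that $C$ meets $\operatorname{int}(\operatorname{dom}f)$. Since $f$ is continuous on that interior, the Moreau–Rockafellar sum rule gives $\partial(f+\iota_C)=\partial f+N_C$. Thus $x\in C$ solves $(\mathrm{OP1})_z$ exactly when $z\in\partial f(x)+N_C(x)$. By Theorem 1.1, every $(\mathrm{OP1})_z$ has a solution, and any solution may be used to test dual attainment. Hence the family is $f$-regular if and only if

$$\partial f(x)+N_C(x)\subset\partial f(x)+K(x),\qquad\text{for every }x\in C.\tag{1}$$

This inclusion is automatic at points where the strong CHIP holds. After a translation, we assume from now on that $x_0=0$.

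**Part 2. Finite-Dimensional Subdifferentials.** We first show the following: if $E$ is a nonempty finite-dimensional compact convex set and $A$ is convex, then

$$E\subset E+A\quad\Longrightarrow\quad0\in A.\tag{2}$$

We use induction on $\dim E$. Put $W:=\operatorname{span}(E-E)$. The inclusion remains true with $A\cap W$ in place of $A$, so we may assume that $\varnothing\ne A\subset W$. This settles the case $\dim E=0$.

Let $\dim E>0$, and suppose that $0\notin A$. Separation in $W$ gives $u\in W\setminus\{0\}$ with $\langle u,a\rangle\le0$ for all $a\in A$. The set $E'$ of maximizers of $\langle u,\cdot\rangle$ over $E$ is nonempty, compact, convex, and of smaller dimension. If $w\in E'$ and $w=w'+a$ with $w'\in E$ and $a\in A$, then $\langle u,w'\rangle\ge\langle u,w\rangle$, so $w'\in E'$. Hence $E'\subset E'+A$, and the induction hypothesis gives $0\in A$, a contradiction. This proves (2).

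Now assume (ii), so that $\partial f(0)$ is nonempty, compact, and convex. Take an $f$-regular family with $0\in C$, and let $v\in N_C(0)$. By (1), we may apply (2) with $E=\partial f(0)$ and $A=K(0)-v$. We obtain $v\in K(0)$, which proves (i).

**Part 3. Points Outside the Interior of the Domain.** Suppose that $0\notin\operatorname{int}(\operatorname{dom}f)$. There is $u\in X$ such that $\langle u,\cdot\rangle$ is negative on $\operatorname{int}(\operatorname{dom}f)$, and hence nonpositive on $\operatorname{dom}f$. Therefore

$$\partial f(0)+\lambda u\subset\partial f(0),\qquad\text{for every }\lambda\ge0.$$

Choose $p\in\operatorname{int}(\operatorname{dom}f)$, put $e_1:=p/\|p\|$, and choose a unit vector $e_2\perp e_1$. Define

$$C_1:=\{\xi e_1+\eta e_2:\eta\ge(\min\{\xi,0\})^2\},\qquad C_2:=\{e_2\}^\perp.$$

Then $C=\{\xi e_1:\xi\ge0\}$ contains $0$ and $p$. For every $x\in C$,

$$N_{C_1}(x)=\{y:\langle y,e_1\rangle=0,\ \langle y,e_2\rangle\le0\},\qquad K(x)=\{e_1\}^\perp.$$

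So the strong CHIP holds on $C\setminus\{0\}$. It fails at $0$, where $N_C(0)=\{y:\langle y,e_1\rangle\le0\}$.

For $w\in\partial f(0)$ and $y\in N_C(0)$, put $\lambda:=\langle y,e_1\rangle/\langle u,e_1\rangle\ge0$. Then

$$w+y=(w+\lambda u)+(y-\lambda u)\in\partial f(0)+K(0).$$

Thus (1) holds, and the pair is $f$-regular.

**Part 4. Infinite-Dimensional Subdifferentials.** Suppose that $0\in\operatorname{int}(\operatorname{dom}f)$ and that the weakly compact convex set $\partial f(0)$ is infinite dimensional. Fix $w_0\in\partial f(0)$, and let $X_1$ be the closed span of a linearly independent sequence in $w_0-\partial f(0)$. Choose orthonormal $e_1,e_2\in X_1$, and let $P$ be the orthogonal projection onto

$$H:=X_1\cap\{e_1,e_2\}^\perp.$$

Put $B:=P(w_0-\partial f(0))$. A vector of $H$ orthogonal to $B$ is orthogonal to $X_1$, hence zero. So Lemma 2.1 applies and gives $(\varphi_n)$ and $D$. Property (a) becomes:

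$$\text{for every }w\in\partial f(0),\text{ there is }w'\in\partial f(0)\text{ with }P(w-w')\in D.\tag{3}$$

For $d\in H$ and $t\in\mathbb R$, define

$$\rho(d):=\sum_{n=1}^\infty\big(\|d\|-n\langle\varphi_n,d\rangle\big)^+,\qquad \omega(d,t):=\sum_{n=1}^\infty\big(t-n^2\langle\varphi_n,d\rangle\big)^+.$$

Both functions are lower semicontinuous and sublinear, with values in $[0,+\infty]$. We need three facts about them.

- If $d\in D$, then $d\ne0$ and $\rho(d)<+\infty$, because only finitely many terms are nonzero.
- If $d\neq0$ and $\rho(d)<+\infty$, then eventually $n\langle\varphi_n,d\rangle\ge\|d\|/2$. Hence $\omega(d,t)<+\infty$ for every $t$.
- We have $\rho(0)=0$, and $\omega(0,t)$ is finite exactly when $t\le0$.

Write each $y\in X$ as $y=d+te_1+se_2+r$, with $d\in H$ and $r\in X_1^\perp$, and set

$$L:=\{y:\rho(d)\le t\},\qquad Q:=\{y\in L:\omega(d,t)\le s\},\qquad L_0:=\{y:d=0,\ t>0\}.$$

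Then $L$ and $Q$ are closed convex cones, and the last two facts give

$$Q+\mathbb Re_2=L\setminus L_0.\tag{4}$$

This set is dense in $L$. Indeed, if $y\in L_0$ and $d_0\in D$, then $y+\lambda(d_0+\rho(d_0)e_1)\in L\setminus L_0$ for every $\lambda>0$.

Now define

$$C_1:=Q^\ominus,\qquad C_2:=\{e_2\}^\perp.$$

Then $C=(Q+\mathbb Re_2)^\ominus=L^\ominus$, which contains $0\in\operatorname{int}(\operatorname{dom}f)$. For $x\in C$, the bipolar theorem gives $N_{C_1}(x)=Q\cap\{x\}^\perp$ and $N_C(x)=L\cap\{x\}^\perp$. Since $x\perp e_2$, it follows from (4) that

$$K(x)=(L\setminus L_0)\cap\{x\}^\perp.\tag{5}$$

In particular, $e_1\in N_C(0)\setminus K(0)$, so the strong CHIP fails at $0$.

Next, let $x\in C\setminus\{0\}$. The cone $L$ contains $e_1$ and the subspace $\mathbb Re_2+X_1^\perp$. Hence $x=h+\xi e_1$, with $h\in H$ and $\xi\le0$. If $\xi=0$, then

$$\langle h,d\rangle=\langle x,d+\rho(d)e_1\rangle\le0,\qquad\text{for every }d\in D,$$

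and property (b) gives $x=0$. Thus $\xi<0$, so that $L_0\cap\{x\}^\perp=\varnothing$. By (5), the strong CHIP holds at $x$.

It remains to verify (1) at $0$. Let $w\in\partial f(0)$ and $y\in L$. Only the case $y\in L_0$ needs an argument; there, $t=\langle y,e_1\rangle>0$. Take $w'$ from (3), and put $d':=P(w-w')$. For all small $\lambda\in(0,1)$,

$$\rho(\lambda d')=\lambda\rho(d')\le t+\lambda\langle w-w',e_1\rangle.$$

Since $\lambda d'\ne0$, this says that $y+\lambda(w-w')\in L\setminus L_0=K(0)$. Consequently,

$$w+y=[(1-\lambda)w+\lambda w']+[y+\lambda(w-w')]\in\partial f(0)+K(0).$$

The pair is therefore $f$-regular. Parts 3 and 4 show that (i) fails whenever (ii) does, and they provide the pairs described in the theorem. □

**Proof of Lemma 2.1.** There are three parts. The third adapts the method of James and Pryce for constructing functionals that do not attain their supremum (Refs. 13–14; see Ref. 15 for an exposition).

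**Part 1. Reduction to Support Functions.** For $\psi\in H$, put

$$\sigma(\psi):=\max_{b\in B}\langle\psi,b\rangle,\qquad|\psi|:=\max\{\sigma(\psi),\sigma(-\psi)\}.$$

Then $|\cdot|$ is a norm, bounded above by a multiple of $\|\cdot\|$. Fix a norm dense sequence $(b_k)_{k\ge1}$ in $B$. Its span is dense in $H$. It suffices to find $(\varphi_n)$ such that:

(A) $\sup_n|\langle\varphi_n,b_k\rangle|<+\infty$ for every $k$.

(B) For every $b\in B$, there are $N\geq 1$ and $\eta>0$ such that $\sigma(\psi)-\langle\psi,b\rangle\ge\eta$ for all $\psi\in\operatorname{conv}\{\varphi_n:n\ge N\}$.

To see this, fix $b$, with $N$ and $\eta$ as in (B), and let $N'\ge N$. A separately continuous biaffine function on a product of two compact convex sets satisfies the minimax equality (Ref. 16). Hence

$$\max_{b'\in B}\ \min_{N\le n\le N'}\langle\varphi_n,b'-b\rangle=\min_{\psi\in\operatorname{conv}\{\varphi_N,\dots,\varphi_{N'}\}}[\sigma(\psi)-\langle\psi,b\rangle]\ge\eta.$$

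By weak compactness, a single $b'\in B$ satisfies $\langle\varphi_n,b'-b\rangle\ge\eta$ for all $n\ge N$. This is (a).

For (b), let $h\in H\setminus\{0\}$, and let $b$ minimize $\langle h,\cdot\rangle$ over $B$. By (a), some $d\in D$ satisfies $\langle h,d\rangle\ge0$. Choose $q\in\operatorname{span}\{b_k:k\ge1\}$ with $\langle h,q\rangle>0$. By (A), $d+\lambda q\in D$ for small $\lambda>0$. Since $\langle h,d+\lambda q\rangle>0$, we have $h\notin D^\ominus$.

To construct $(\varphi_n)$, put

$$M_n:=\{b_1,\dots,b_n\}^\perp,\qquad\delta_n(b):=\sup\{\langle\psi,b\rangle:\psi\in M_n,\ |\psi|\le1\}.$$

For each $b\in B$, the numbers $\delta_n(b)$ are nonnegative and nonincreasing in $n$.

**Part 2. Case in Which $\delta_n(b)\to0$ for Every $b\in B$.** One of two alternatives holds.

In the first, $\sigma\ge c|\cdot|$ on some closed subspace $M$ of finite codimension, for some $c>0$.

In the second, there are no such $M$ and $c$. Then every closed subspace of finite codimension contains vectors $u$ with $|u|=1$ and $\sigma(-u)$ arbitrarily small. In this alternative, we put $M:=H$ and $c:=1$.

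Choose recursively

$$u_n\in M\cap M_n\cap\{p_1,\dots,p_{n-1}\}^\perp\quad\text{and}\quad p_n\in B,\qquad\text{with }|u_n|=|\langle u_n,p_n\rangle|=1.$$

In the second alternative, require also that $\sigma(-u_n)\le4^{-n}$.

Let $\psi=\sum_k a_ku_k$ be a finite sum with all $a_k\ge0$. Evaluating at $p_n$ gives $a_n\le|\psi|+\sum_{k<n}a_k$. By induction,

$$a_n\le2^{n-1}|\psi|.\tag{6}$$

In the second alternative, (6) yields $\sigma(-\psi)\le\sum_n4^{-n}a_n\le|\psi|/2$, so that $\sigma(\psi)=|\psi|$. In both alternatives, therefore,

$$\sigma(\psi)\ge c|\psi|.\tag{7}$$

Put $\varphi_n:=4^nu_n$. Condition (A) holds because $\langle\varphi_n,b_k\rangle=0$ for $n\ge k$. Given $b\in B$, choose $N$ with $\delta_N(b)\le c/2$. Let $\psi=\sum_{n\ge N}\lambda_n\varphi_n$ be a finite convex combination. By (6),

$$1=\sum_n\lambda_n\le\sum_{n\ge1}4^{-n}2^{n-1}|\psi|=|\psi|/2.$$

Since $\psi\in M_N$, inequality (7) gives

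$$\sigma(\psi)-\langle\psi,b\rangle\ge(c/2)|\psi|\ge c.$$

Thus (B) holds.

**Part 3. Remaining Case.** There are now $\tilde b\in B$, $\varepsilon>0$, and $g_n\in M_n$ such that $|g_n|\le1$ and $\langle g_n,\tilde b\rangle\ge\varepsilon$ for all $n$.

Regard the elements of $H$ as functions on $B$. Let $Y$ be the closure of $H$ in the space of bounded, norm continuous functions on $B$ with the supremum norm, still written $|\cdot|$. Then $Y$ is a separable Banach space, and $\sigma(y):=\sup_By$ is sublinear and $1$-Lipschitz on $Y$.

Let $V_n^0$ be the closed convex hull of $\{g_k:k\ge n\}$ in $Y$. Every $v\in V_n^0$ satisfies

$$|v|\le1,\qquad\sigma(v)\ge\varepsilon,\qquad v(b_k)=0\quad(k\le n).\tag{8}$$

We first shrink these sets so that certain limits exist. Take a dense sequence $(y_j)_{j\ge1}$ in $Y$, and define successively

$$\theta_j:=\sup_n\ \inf_{v\in V_n^{j-1}}\sigma(y_j-v),\qquad V_n^j:=\{v\in V_n^{j-1}:\sigma(y_j-v)\le\theta_j+1/n\}.$$

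For each $j$, the sets $V_n^j$ are nonempty, closed, convex, and nested downward in $n$. The same is true of $V_n:=V_n^n$. For $n\ge j$ and $v\in V_n$,

$$\inf_{v'\in V_n^{j-1}}\sigma(y_j-v')\le\sigma(y_j-v)\le\theta_j+1/n,$$

and both bounds tend to $\theta_j$ as $n\to\infty$. By density and the Lipschitz property of $\sigma$, there is a function $\theta:Y\to\mathbb R$ such that

$$\sup_{v\in V_n}|\sigma(y-v)-\theta(y)|\to0,\qquad\text{for every }y\in Y.\tag{9}$$

This function is convex and $1$-Lipschitz. By (8), we have $\theta(0)\le1$ and $\theta(y)\ge y(b_k)$ for every $k$. Hence $\theta\ge\sigma$.

Next, put $\beta_n:=2^{3-n}/\varepsilon$ and $s_0:=0$. We choose $a_n\in V_n$ and $s_n:=s_{n-1}+\beta_na_n$ recursively, in such a way that

$$r_n:=\inf_{a\in V_n}\frac{\theta(s_{n-1}+\beta_na)-\theta(s_{n-1})}{\beta_n}>\frac\varepsilon2,\qquad\text{for every }n.\tag{10}$$

To begin, (8) and $\theta\ge\sigma$ give $r_1\ge\varepsilon-1/\beta_1=3\varepsilon/4$. Given $r_n>\varepsilon/2$, put $\eta_n:=(r_n-\varepsilon/2)/4$, and choose $a_n\in V_n$ for which the quotient in (10) is at most $r_n+\eta_n$. If $a\in V_{n+1}$, then $a':=(2a_n+a)/3\in V_n$ and

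$$s_n+\beta_{n+1}a=s_{n-1}+\tfrac32\beta_na'.$$

Difference quotients of a convex function increase with the step length, so

$$\theta(s_n+\beta_{n+1}a)-\theta(s_n)\ge\tfrac32\beta_nr_n-\beta_n(r_n+\eta_n)=\beta_{n+1}(r_n-2\eta_n).$$

Thus $r_{n+1}\ge r_n-2\eta_n>\varepsilon/2$, and the recursion continues.

Define

$$\bar y:=\sum_{n=1}^\infty\beta_na_n,\qquad c_n:=\frac{\bar y-s_{n-1}}{2\beta_n}.$$

Since $\sum_{i\ge n}\beta_i=2\beta_n$ and $V_n$ is closed and convex, we have $c_n\in V_n$. Summing the inequalities $\theta(s_i)-\theta(s_{i-1})\ge\varepsilon\beta_i/2$ over $i\ge n$ gives

$$\theta(\bar y-2\beta_nc_n)\le\theta(\bar y)-\varepsilon\beta_n.\tag{11}$$

Finally, choose $\varphi_n\in H$ with $|\varphi_n-(\bar y-c_n)|\le1/n$. This sequence is bounded in $|\cdot|$, so (A) holds.

Suppose that (B) fails at some $b\in B$. Then there are $\psi_N\in\operatorname{conv}\{\varphi_n:n\ge N\}$ with $\sigma(\psi_N)-\langle\psi_N,b\rangle\to0$. Let $v_N\in V_N$ be the convex combination of the $c_n$ with the same coefficients as $\psi_N$. Then $|\psi_N-(\bar y-v_N)|\le1/N$, and so

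$$\sigma(\bar y-v_N)-\bar y(b)+v_N(b)\to0.$$

By (9) and $\theta\ge\sigma$,

$$v_N(b)\to\bar y(b)-\theta(\bar y)\le0.\tag{12}$$

Letting $N\to\infty$ in $\sigma(y-v_N)\ge y(b)-v_N(b)$, we obtain

$$\theta(y)\ge\theta(\bar y)+(y-\bar y)(b),\qquad\text{for every }y\in Y.$$

Take $y=\bar y-2\beta_nc_n$ and compare with (11). This gives $c_n(b)\ge\varepsilon/2$ for every $n$. Hence $v_N(b)\ge\varepsilon/2$ for every $N$, contrary to (12). So (B) holds, and the lemma is proved. □

By (1), a family that has the strong CHIP and whose intersection meets $\operatorname{int}(\operatorname{dom}f)$ is $f$-regular. Applying Theorem 2.1 at every point gives the global answer.

**Corollary 2.1.** Let $X$ and $f$ be as in Theorem 2.1. Then $f$-regularity is equivalent to the strong CHIP, for all finite families of closed convex sets whose intersection meets $\operatorname{int}(\operatorname{dom}f)$, if and only if $f$ is finite everywhere and every $\partial f(x)$ is finite dimensional.

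In particular, in Euclidean space, every finite convex function with a finite conjugate detects the strong CHIP, however nonsmooth it is.

**Example 2.1.** Let $(q_n)$ be an orthonormal sequence in $X$, and let $\mu>0$. By Corollary 2.1, each of the functions

$$x\mapsto\tfrac12\|x\|^2+\mu\sum_{n=1}^k2^{-n}|\langle x,q_n\rangle|,\qquad k=1,2,\dots,$$

detects the strong CHIP. Their limit $f_\mu$ does not, although $\partial f_\mu(0)$ is norm compact. Since $\partial f_\mu(0)=\mu\,\partial f_1(0)$, and since $N_C(0)$ and $K(0)$ are cones, the pair built for $f_1$ in Part 4 of the proof of Theorem 2.1 is $f_\mu$-regular for every $\mu>0$. For the same pair and $\mu=0$, the problem $(\mathrm{OP3})_z$ with $z=e_1$ has no solution.

**Remark 2.1.** At a point $x\in C\cap\operatorname{int}(\operatorname{dom}f)$, the set $\partial f(x)$ is nonempty and bounded. For an $f$-regular family, (1) and Rådström's law therefore give $N_C(x)=\overline{K(x)}$. At such points, the only thing a nonsmooth objective can conceal is that $K(x)$ is not closed. By Theorem 2.1, it can do so exactly where its subdifferential is infinite dimensional.
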